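\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prob}[1]{\textsc{#1}}
\newcommand{\bd}{\prob{Strong $T_\Phi$-Backdoor}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\mainmatter

\title{On Backdoors To Non-Idempotent Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Carbonnel, Cooper and Hebrard proved that detecting a strong backdoor of size
$k$ to a tractable class defined by idempotent polymorphisms is NP-hard, and
W[2]-hard in $k$. We determine how far idempotency can be relaxed when the
class consists of the languages preserved by a fixed finite set of
polynomial-time operations, and relations are given as tables. If the class is
tractable and P $\neq$ NP, the problem is W[2]-complete when the operations are
idempotent on two common values, and lies in W[1] otherwise. For operations on
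a finite domain we obtain a complete classification: the problem is polynomial,
NP-complete but FPT, W[1]-complete or W[2]-complete, according to the growth of
a single function that we call the spread. All four cases occur among tractable
Boolean classes. In particular, detection can be FPT in $k$ alone, with no
bound on the arity.
\end{abstract}

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) that belongs to no
known tractable class may still be only a few decisions away from one.
Williams, Gomes and Selman~\cite{WGS} captured this situation with \emph{strong
backdoors}: sets of variables that move the instance into the class however
they are assigned. To branch on a small backdoor one must first find it, and
the cost of doing so depends on the target class.

Carbonnel, Cooper and Hebrard~\cite{CCH} studied this cost for tractable
classes defined by polymorphisms. They showed that if the polymorphisms are
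\emph{idempotent}, that is, $f(d,\ldots,d)=d$ for every value $d$, then
detection is NP-hard on binary instances and W[2]-hard in the backdoor size $k$
when the arity is unbounded. The hypothesis looks harmless, because the
complexity of a constraint language can always be studied on an idempotent
language~\cite{BJK}. However, that reduction does not preserve backdoors. In
this paper we ask how much idempotency the hardness results need. Our target is
the class $T_\Phi$ of languages preserved by every member of a fixed finite set
$\Phi$ of polynomial-time operations. As in~\cite{CCH}, relations are lists of
tuples. Our contributions are the following.

\begin{itemize}
\item We show that idempotency on \emph{two} values is enough, and that two
cannot be lowered to one unless W[1] = W[2]. If $T_\Phi$ is tractable and
P $\neq$ NP, detection is W[2]-complete when there are two values on which all
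of $\Phi$ is idempotent, and is in W[1] otherwise (Corollary~\ref{cor:two}).

\item We classify all sets $\Phi$ on a finite domain, tractable or not
(Theorem~\ref{thm:main}). Let the \emph{spread} $\sigma(t)$ be the largest
number of disjoint backdoors of a relation that has at most $t$ tuples and is
not preserved by $\Phi$. Detection is polynomial if $\sigma\le1$, and
NP-complete otherwise. It is FPT in $k$ if $\sigma(t)=t^{o(1)}$, W[2]-complete
if $\sigma$ takes the value $\infty$, and W[1]-complete in the remaining case.

\item We describe the two extreme cases algebraically. For instance, if $\Phi$
generates a permutation group, detection is polynomial when the group is
perfect and NP-complete otherwise. We make all four cases explicit on the
Boolean domain (Theorem~\ref{thm:bool}). For a family of FPT classes we show
that $2^{\Theta(k\log k)}$ is the optimal dependence on $k$ under the
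Exponential Time Hypothesis (Theorem~\ref{thm:eth}).
\end{itemize}

Section~\ref{sec:pre} gives the definitions. Section~\ref{sec:two} treats the
boundary between W[1] and W[2], Section~\ref{sec:fin} proves the
classification, and Section~\ref{sec:exp} works out the explicit cases.

\section{Preliminaries}
\label{sec:pre}

\textbf{Constraint satisfaction problems} An instance $I$ consists of variables
and constraints. A constraint has a scope, which is a set of variables, and a
finite relation given by the list of its tuples. We identify a constraint with
its relation and view a tuple $s$ as a map $x\mapsto s[x]$ on the scope. The
largest number of tuples in a constraint of $I$ is denoted by $t$.

\medskip\noindent
\textbf{Target classes} Let $D$ be either $\mathbb N$ or a finite subset of
$\mathbb N$, and let $\Phi$ be a finite nonempty set of polynomial-time
computable operations on $D$. By adding dummy arguments, we give them all the
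same arity $a$. A relation $R$ over $D$ is \emph{closed} if $f(\bar s)\in R$
for all $f\in\Phi$ and $\bar s=(s_1,\ldots,s_a)\in R^a$, where $f$ is applied
coordinatewise. Empty relations and relations of arity zero are closed. The
class $T_\Phi$ contains the languages whose relations are all closed. It is
\emph{tractable} if each of these languages has a polynomial-time CSP. In the
terminology of~\cite{CCH}, $T_\Phi$ is a finite intersection of atomic classes.

A \emph{term operation} is a composition of members of $\Phi$ and projections.
A value $d$ is \emph{fixed} if $f(d,\ldots,d)=d$ for all $f\in\Phi$, so $\Phi$
is idempotent when all values are fixed. Products, intersections and
projections of closed relations are closed. Assigning fixed values to some
variables of a closed relation also gives a closed relation. We call $\Phi$
\emph{unary} if each of its members depends on at most one argument. In that
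case we replace each $f$ by $x\mapsto f(x,\ldots,x)$ and take $a=1$, which does
not change the closed relations.

When $D$ is finite, an $a$-ary operation can be read as a tuple with scope
$D^a$. Let $\pi_1,\ldots,\pi_a$ be the projections, $C$ the set of $a$-ary term
operations, and $K_j$ the set of members of $C$ that depend on no argument
other than the $j$th. Then $C$ and each $K_j$ are closed relations. If some
$f\in\Phi$ depends on at least two arguments, $K_1\cup\cdots\cup K_a$ is not
closed, since it contains every $\pi_j$ but not $f=f(\pi_1,\ldots,\pi_a)$.

\medskip\noindent
\textbf{Strong backdoors} A \emph{fibre} of $R$ over a set $B$ of variables is
obtained by choosing values for the variables of $B$ in the scope, keeping the
tuples that take these values, and deleting these variables. The set $B$ is a
(strong) \emph{backdoor} of $R$ if all fibres over $B$ are closed. It is a
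backdoor of an instance if it is one for every constraint.

\medskip\noindent
\bd: Given an instance $I$ and an integer $k$, decide whether $I$ has a
backdoor with at most $k$ variables.

\medskip
For tuples $s_1,\ldots,s_a$ that agree on $B$, let $f^B(\bar s)$ be the tuple
that keeps their common values on $B$ and equals $f(\bar s)$ elsewhere. Then
$B$ is a backdoor of $R$ if and only if
\begin{equation}\label{eq:bd}
f^B(\bar s)\in R\quad\text{for all $f\in\Phi$ and all $s_1,\ldots,s_a\in R$
that agree on $B$.}
\end{equation}
In that case the same holds for every term operation.

\begin{definition}
The \emph{spread} $\sigma(t)\in\mathbb N\cup\{\infty\}$ of $\Phi$ is the
supremum of the integers $p$ such that some non-closed relation over $D$ with
at most $t$ tuples has $p$ pairwise disjoint backdoors within its scope. It is
$0$ if all relations with at most $t$ tuples are closed.
\end{definition}

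These backdoors are necessarily nonempty. We write $\sigma(t)=t^{o(1)}$ if
$\sigma(t)=O(t^\varepsilon)$ for every $\varepsilon>0$.

\begin{example}\label{ex:even}
Let $D=\{0,1\}$ and $\Phi=\{x+y+z+1 \bmod 2\}$. The closed relations are the
solution sets of systems of linear equations with an even number of variables
in each equation, so $T_\Phi$ is tractable. For odd $p$, the relation
$x_1+\cdots+x_p=0$ is not closed and each variable forms a backdoor. This
relation has $2^{p-1}$ tuples, and we shall see that exponential size cannot be
avoided. With idempotent operations, by contrast, one can duplicate a column at
no cost in tuples, as the reductions of~\cite{CCH} do.
\end{example}

\begin{remark}
We assume that instances take their values in $D$, which loses nothing. A
variable that takes a value outside $D$ in some tuple belongs to every
backdoor. We can select these variables, decrease $k$, and replace each
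constraint by its nonempty fibres over them. Also, operations on a finite $D$
extend to $\mathbb N$, as required in~\cite{CCH}: return
$1+\max(D\cup\{x_1,\ldots,x_a\})$ when some argument lies outside $D$. The
extension preserves no finite relation that uses a value outside $D$.
\end{remark}

\noindent
\textbf{Parameterized complexity} The parameter is always $k$, and we refer
to~\cite{FG,Cyg} for FPT, W[1], W[2] and the Exponential Time Hypothesis (ETH).
\prob{Hitting Set} is W[2]-hard and \prob{Multicoloured Clique} is
W[1]-hard~\cite{Cyg}. A hitting set is \emph{exact} if it meets every set in
exactly one element. We also use the following results.

\begin{enumerate}
\item[(A)] Deciding whether a finite relational structure satisfies a sentence
$\exists x_1\cdots\exists x_k\forall y\,\psi$ with $\psi$ quantifier-free is in
W[2], parameterized by the length of the sentence~\cite[Chapter~7]{FG}.
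\item[(B)] Deciding whether a Boolean CSP with listed relations of any arity
has a solution with $k$ ones is in W[1]~\cite{Maj}. Adding $k$ unconstrained
variables gives the same result for at most $k$ ones.
\item[(C)] Under ETH, no algorithm decides in time $2^{o(k\log k)}$ whether a
graph whose vertices form a $k\times k$ table has a clique with one vertex in
each row~\cite[Theorem~2.4]{LMS}.
\item[(D)] Among more than $j!\,b^j$ distinct sets of size $j$, there are $b+1$
whose pairwise intersections are all equal (the sunflower lemma~\cite{ER}).
\end{enumerate}

\section{General Bounds}
\label{sec:two}

In this section $D$ may be infinite. We begin with an upper bound that holds
for every $\Phi$.

\begin{proposition}\label{prop:w2}
\bd\ is in NP and in W[2].
\end{proposition}

\begin{proof}
Condition~\eqref{eq:bd} can be tested in polynomial time, so the problem is in
NP. Consider a triple $y=(R,f,\bar s)$, where $R$ is a constraint, $f\in\Phi$
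and $\bar s\in R^a$. Let $\Delta_y$ be the set of variables on which the $s_j$
do not all agree. Let $N_y$ be the set of those on which they share a value $d$
with $f(d,\ldots,d)\ne d$. For $A\subseteq N_y$, the tuple $f^A(\bar s)$
differs from $f(\bar s)$ exactly on $A$. Hence the list
$L_y=\{A\subseteq N_y\mid f^A(\bar s)\in R\}$ has at most $|R|$ members and can
be computed by scanning $R$. By~\eqref{eq:bd}, $B$ is a backdoor if and only if
every $y$ satisfies $B\cap\Delta_y\ne\emptyset$ or $B\cap N_y\in L_y$.

Build a structure whose elements are the variables and the triples. It has a
predicate $V$ for the variables, and binary predicates $\Delta$ and $N$ for
membership in $\Delta_y$ and $N_y$. For $0\le j\le k$ it has a predicate
$L_j(y,x_1,\ldots,x_j)$ stating that $\{x_1,\ldots,x_j\}\in L_y$. This takes
time $k^{O(k)}|I|^{O(1)}$. A nonempty backdoor of size at most $k$ exists if
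and only if there are $x_1,\ldots,x_k$ in $V$ such that, for all $y$,
\[
V(y)\ \vee\ \bigvee_{i}\Delta(y,x_i)\ \vee
\bigvee_{J\subseteq\{1,\ldots,k\}}\Big(L_{|J|}\big(y,(x_i)_{i\in J}\big)\wedge
\bigwedge_{i\notin J}\neg N(y,x_i)\Big).
\]
We test the empty set directly and conclude by (A).\qed
\end{proof}

\subsection{Hardness with two fixed values}

\begin{theorem}\label{thm:w2}
Suppose that $\Phi$ has two fixed values and that some finite union of closed
relations with a common scope is not closed. Then $\sigma(t)=\infty$ for some
$t$, and \bd\ is W[2]-complete. It is also NP-complete on instances of bounded
arity.
\end{theorem}

\begin{proof}
Call the two fixed values $0$ and $1$. Taking the terms of the union one at a
time, we find closed relations $R_0,R_1$ such that $R_0\cup R_1$ is not closed.
For $p\ge1$, add $p$ columns to form
\[
H_p=\big(\{(0,\ldots,0)\}\times R_0\big)\cup\big(\{(1,\ldots,1)\}\times R_1\big).
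\]
This relation projects onto $R_0\cup R_1$, so it is not closed. Every nonempty
set of new columns is a backdoor, since each nonempty fibre is $R_0$ or $R_1$
padded with a fixed value. Thus $\sigma(|R_0|+|R_1|)=\infty$.

Given an instance of \prob{Hitting Set}, create one variable per element. For
each set $S$, add $k+1$ copies of $H_{|S|}$, with the new columns on the
elements of $S$ and the other columns on variables private to the copy. A
hitting set is a backdoor. Conversely, for each $S$, a backdoor of size at most
$k$ avoids the private variables of some copy, and must therefore meet $S$.
Sets of size two give a reduction from \prob{Vertex Cover} with bounded arity.
Proposition~\ref{prop:w2} supplies the upper bounds.\qed
\end{proof}

\subsection{Limits with at most one fixed value}

We say that $\Phi$ is \emph{listable} if it is unary or has at most one fixed
value. The name comes from the next lemma. The idea is that a backdoor leaves a
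trace in the table: the variables on which $f^B$ changes a tuple reveal part of
the complement of $B$.

\begin{lemma}\label{lem:list}
Let $\Phi$ be listable. In polynomial time, one can replace each constraint by
a family of its fibres without changing the backdoors of the instance, and list
all backdoors of each new constraint within its scope. Moreover,
$\sigma(t)\le t^{a|\Phi|}$.
\end{lemma}

\begin{proof}
Let $R$ be a constraint and $\bar s\in R^a$. Let $N$ be the set of variables on
which some $s_j$ takes a non-fixed value. Outside $N$ the tuples $s_j$
coincide, because $a=1$ or there is at most one fixed value. Assign these
common values, and call the resulting fibre $R_{\bar s}$. Its scope is $N$. We
replace $R$ by all the relations $R_{\bar s}$.

Let $B$ be a backdoor of $R$. Each fibre of $R_{\bar s}$ over $B$ is obtained
from a fibre of $R$ over $B$ by assigning fixed values, so it is closed.
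Conversely, let $B$ be a backdoor of every $R_{\bar s}$, and let
$s_1,\ldots,s_a\in R$ agree on $B$. For $f\in\Phi$, the restriction of
$f^B(\bar s)$ to $N$ belongs to $R_{\bar s}$, and outside $N$ this tuple takes
the values that define $R_{\bar s}$. Hence $f^B(\bar s)\in R$, and $B$ is a
backdoor of $R$.

Now let $A\subseteq N$ be a backdoor of $R_{\bar s}$. For $j\le a$ and
$f\in\Phi$, the tuple $r_{j,f}=f^A(s_j|_N,\ldots,s_j|_N)$ belongs to
$R_{\bar s}$. By the definition of $N$,
\[
A=\{x\in N\mid r_{j,f}[x]=s_j[x]\text{ for all }j\text{ and }f\}.
\]
So $A$ is determined by $a|\Phi|$ tuples of $R_{\bar s}$. We enumerate these at
most $|R|^{a|\Phi|}$ candidates and test each with~\eqref{eq:bd}.

Finally, if $R$ is not closed, then taking $B=\emptyset$ above shows that some
$R_{\bar s}$ is not closed. Disjoint backdoors of $R$ meet its scope in
nonempty disjoint sets, which are distinct members of its list. This proves the
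bound on $\sigma$.\qed
\end{proof}

\begin{theorem}\label{thm:w1}
If $\Phi$ is listable, then \bd\ is in W[1].
\end{theorem}

\begin{proof}
Read each list of Lemma~\ref{lem:list} as a Boolean relation on the same scope.
The solutions of the resulting Boolean CSP are the characteristic vectors of
the backdoors, and (B) applies.\qed
\end{proof}

\begin{corollary}\label{cor:two}
Assume P $\ne$ NP and let $T_\Phi$ be tractable. Then \bd\ is W[2]-complete if
$\Phi$ has two fixed values, and is in W[1] otherwise.
\end{corollary}

\begin{proof}
If two values, say $0$ and $1$, are fixed, then $\{(1,0,0),(0,1,0),(0,0,1)\}$
is a union of three closed relations. It is not closed, since its CSP is
NP-hard. Apply Theorem~\ref{thm:w2} in this case and Theorem~\ref{thm:w1}
otherwise.\qed
\end{proof}

\section{Finite Domains: Spread and Classification}
\label{sec:fin}

From now on $D$ is finite. If $\Phi$ is not listable, then
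Theorem~\ref{thm:w2} applies to the union $K_1\cup\cdots\cup K_a$. It remains
to classify the listable sets.

Our reductions use \emph{blocks}, which are sets of variables joined by a chain
of equality constraints. The equality relation on $D$ is closed. If a value $d$
is not fixed, then the fibre $\{d\}$ is not closed, so neither variable is a
backdoor by itself. Thus, when some value is not fixed, the equality
constraints say exactly that a backdoor contains each block entirely or avoids
it.

\subsection{Stars}

We first construct the smallest relations with $p$ disjoint backdoors. Let
$\emptyset\ne P\subseteq D^a$. Take a scope made of $p$ disjoint copies
$P_1,\ldots,P_p$ of $P$, called \emph{petals}, and one copy of $D^a$, called
the \emph{centre}. A tuple on this scope has the form $(w_1,\ldots,w_p;u)$ with
$w_i:P\to D$ and $u:D^a\to D$. For an $a$-ary operation $g$, put
$[g]=(g|_P,\ldots,g|_P;g)$.

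The \emph{star} $W_p(P)$ is the closure of $\{[\pi_1],\ldots,[\pi_a]\}$ under
the partial operations $h^{P_i}$, for $h\in\Phi$ and $i\le p$. Every petal is a
backdoor of the star. If $[f]\notin W_p(P)$ for some $f\in\Phi$, then the star
is not closed, because $[f]=f([\pi_1],\ldots,[\pi_a])$.

Given tuples $\bar s\in R^a$, we call $c(x)=(s_1[x],\ldots,s_a[x])$ the
\emph{column} of the variable $x$. Let $\kappa=|D|^{|D|^a}$.

\begin{lemma}\label{lem:embed}
Let $B_1,\ldots,B_p$ be pairwise disjoint backdoors of $R$ within its scope,
and let $\bar s\in R^a$. Suppose that the columns of all variables of the $B_i$
lie in $P$.
\begin{enumerate}
\item If $[f]\in W_p(P)$, then $f(\bar s)\in R$.
\item If every element of $P$ is a column in every $B_i$, then
$|W_p(P)|\le\kappa|R|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Map $\omega=(w_1,\ldots,w_p;u)$ to the tuple $e(\omega)$ whose value at $x$ is
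$w_i(c(x))$ if $x\in B_i$, and $u(c(x))$ if $x$ is in no $B_i$. Then
$e([\pi_j])=s_j$ and $e([f])=f(\bar s)$. If $\omega_1,\ldots,\omega_a$ agree on
$P_i$, their images agree on $B_i$, and
\[
e\big(h^{P_i}(\omega_1,\ldots,\omega_a)\big)
=h^{B_i}\big(e(\omega_1),\ldots,e(\omega_a)\big).
\]
By~\eqref{eq:bd} and induction, $e$ maps $W_p(P)$ into $R$, which proves the
first claim. Under the hypothesis of the second, $e(\omega)$ determines
$w_1,\ldots,w_p$, and there are at most $\kappa$ choices for $u$.\qed
\end{proof}

\begin{lemma}\label{lem:red}
Suppose that some value is not fixed. Let $f\in\Phi$, and let $\mathcal S$ be a
family of nonempty sets with $[f]\notin W_{|S|}(P)$ for all $S\in\mathcal S$.
From $\mathcal S$, $k$ and these stars, one can build in polynomial time an
instance $I$ such that:
\begin{enumerate}
\item if $\mathcal S$ has an exact hitting set of size at most $k$, then $I$
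has a backdoor of size at most $k|P|$;
\item if $I$ has a backdoor of size at most $k|P|$, then $\mathcal S$ has a
hitting set of size at most $k$.
\end{enumerate}
The relations of $I$ are these stars and equality.
\end{lemma}

\begin{proof}
Create a block $X_v$ of $|P|$ variables for each element $v$, and a block $Y$
of $k|P|+|D|^a$ variables. For each $S\in\mathcal S$, add $W_{|S|}(P)$ with its
petals on the blocks $X_v$, $v\in S$, and its centre inside $Y$. The blocks of
an exact hitting set meet each star in exactly one petal, so they form a
backdoor. Conversely, a backdoor of size at most $k|P|$ avoids $Y$ and is a
union of at most $k$ blocks $X_v$. It meets every star, since none is
closed.\qed
\end{proof}

\subsection{Polynomial time and bounded arity}

If $\Phi$ is unary, let $M$ be the monoid of maps that it generates. We call
$\Phi$ \emph{perfect} if it is unary and, for every $f\in\Phi$, the triple
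$(f,f,f)$ is a product in $M^3$ of triples $(\id,m,m)$ and $(m,\id,m)$ with
$m\in M$.

For unary $\Phi$, the star $W_p(D)$ is the submonoid of $M^{p+1}$ generated by
the tuples that have $\id$ on one petal and the same $m\in M$ everywhere else.
So a unary $\Phi$ is perfect if and only if $[f]\in W_2(D)$ for all $f\in\Phi$.

\begin{example}\label{ex:perfect}
Any set of maps satisfying $f\circ f=f$, such as constant maps, is perfect,
because $(\id,f,f)(f,\id,f)=(f,f,f)$. Next, let $M$ be a permutation group
equal to its commutator subgroup $[M,M]$, that is, a perfect group. The
commutator of $(\id,m,m)$ and $(m',\id,m')$ is $(\id,\id,[m,m'])$, so we
generate $(\id,\id,g)$ for all $g\in M$. Since
$(\id,f,f)(f,\id,f)(\id,\id,f^{-1})=(f,f,f)$, the set $\Phi$ is perfect.
\end{example}

\begin{theorem}\label{thm:poly}
Let $D$ be finite. If $\Phi$ is perfect, then $\sigma\le1$, and every instance
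has a least backdoor, which can be found in polynomial time. Otherwise
$\sigma(t)\ge2$ for some $t$, and \bd\ is NP-complete on instances whose arity
is bounded by a constant depending on $\Phi$.
\end{theorem}

\begin{proof}
Let $\Phi$ be perfect, and let $B_1,B_2$ be backdoors of $R$ within its scope.
Each fibre of $R$ over $B_1\cap B_2$ has the disjoint backdoors
$B_1\setminus B_2$ and $B_2\setminus B_1$. By Lemma~\ref{lem:embed} with $P=D$,
this fibre is closed. So backdoors are closed under intersection, and in
particular $\sigma\le1$. Compute the lists of Lemma~\ref{lem:list} and start
from $B=\emptyset$. While some constraint with scope $N$ does not have
$B\cap N$ in its list, add to $B$ the least member of the list containing
$B\cap N$. This member exists because $N$ is in the list. The set $B$ grows at
each step and stays inside every backdoor, so the procedure returns the least
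backdoor.

Now let $\Phi$ be not perfect. By Theorem~\ref{thm:w2} we may assume that it is
listable. Then some value is not fixed, since a listable idempotent set is
$\{\id\}$, which is perfect. We distinguish three cases. In the last two,
$W_2(D)$ shows that $\sigma$ reaches $2$.

\smallskip\noindent\emph{Case 1: $\Phi$ is not unary.} Let $Q\subseteq C\times C$
consist of the pairs $(g,h)$ in which $g$ or $h$ is constant, or both belong to
the same $K_j$. Its scope is two copies of $D^a$. Assigning $g\in C$ to one
copy leaves $C$ if $g$ is constant, $K_j$ if $g$ depends exactly on the $j$th
argument, and the set of constant members of $C$ otherwise. These relations are
closed, and all other fibres are empty. Hence each copy is a backdoor, as is
the whole scope. The relation $Q$ contains every $(\pi_j,\pi_j)$, but not
$(f,f)$ when $f\in\Phi$ depends on at least two arguments. So $Q$ is not
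closed, and $\sigma(|Q|)\ge2$. Given a graph, create a block of $|D|^a$
variables per vertex and a constraint $Q$ per edge. The backdoors are exactly
the unions of blocks that correspond to vertex covers.

\smallskip\noindent\emph{Case 2: $\Phi$ is unary and $M$ is a group.} By
Example~\ref{ex:perfect}, some $f\in\Phi$ lies outside $[M,M]$. The generators
of $W_p(D)$ satisfy $w_1\cdots w_p=u^{p-1}$ in the abelian group $M/[M,M]$, and
hence so do all its tuples. Therefore $[f]\notin W_p(D)$ for every $p$. We
reduce from \prob{Exact Cover by 3-Sets}, which is NP-complete even if each of
the $3k$ points lies in at least one and at most three triples~\cite[SP2]{GJ}.
For each point, put in $\mathcal S$ the set of triples containing it. Any
hitting set of size at most $k$ covers the $3k$ points with at most $k$
triples, so it is exact. Lemma~\ref{lem:red} gives the reduction, with arity at
most $4|D|$.

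\smallskip\noindent\emph{Case 3: $\Phi$ is unary and some $f\in\Phi$ is not a
permutation.} On two copies of $D$, define
\[
J=\{(g,h)\in M^2\mid\text{if $g$ is a permutation, then so is $h$}\}.
\]
If $m\circ g$ is a permutation, then so are $m$ and $g$. Hence $J$ is closed
and its second copy is a backdoor. The first copy is not a backdoor, because
$(\id,\id)\in J$ and $(\id,f)\notin J$. So, among unions of copies, $J$ forbids
only taking the first without the second.

Given a graph with $n$ vertices and an integer $k$, set the budget to
$(n+k)|D|$. Create a block $Y$ larger than the budget. For each vertex $v$,
create a block $X_v$ of $2|D|$ variables, with a distinguished half $X'_v$, and
a block $Z_v$ of $|D|$ variables. Add $W_2(D)$ with petals $X'_v,Z_v$ and
centre inside $Y$. For each edge $uv$, add $J$ on $(Z_u,X'_v)$.

From a vertex cover of size at most $k$, we obtain a backdoor within the budget
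by taking $X_v$ for the vertices in the cover and $Z_v$ for the others.
Conversely, a backdoor within the budget avoids $Y$, so it contains $X_v$ or
$Z_v$ for every $v$. It therefore contains $X_v$ for at most $k$ vertices $v$.
These vertices cover each edge $uv$: if $X_u$ is not taken, then $Z_u$ is, and
$J$ forces $X_v$.\qed
\end{proof}

The argument of Case~2 also shows that a group with $M\ne[M,M]$ never gives a
perfect $\Phi$. Thus detection is polynomial for the relations invariant under
the alternating group $A_5$, and NP-complete for those invariant under $S_5$.

\subsection{The backdoor size as parameter}

A \emph{seed} is a pair $(f,P)$ with $f\in\Phi$ and
$\emptyset\neq P\subseteq D^a$. There are finitely many seeds. A seed is
\emph{open} if $[f]\notin W_p(P)$ for all $p$. Say that petal $i$
\emph{deviates} in $(w_1,\ldots,w_p;u)$ if $w_i\ne u|_P$. The seed is
\emph{thin} if the number of deviating petals in a tuple of $W_p(P)$ is bounded
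independently of $p$. In that case $W_p(P)$ has $p^{O(1)}$ tuples, and so it
can be computed from its definition in time $p^{O(1)}$.

Permuting the petals preserves a star. Moreover,
\begin{equation}\label{eq:pad}
(w_1,\ldots,w_p;u)\in W_p(P)\ \Longrightarrow\
(w_1,\ldots,w_p,u|_P;u)\in W_{p+1}(P).
\end{equation}
Indeed, the same sequence of partial operations can be applied with one more
petal, which then behaves like the centre.

\begin{lemma}\label{lem:gap}
If some seed is open and thin, then $\sigma(t)\ne t^{o(1)}$. Otherwise there is
a computable function $\gamma$ such that $\sigma(t)\le\gamma(c)\,t^{1/c}$ for
all integers $c,t\ge1$.
\end{lemma}

\begin{proof}
For an open and thin seed, $W_p(P)$ is a non-closed relation with $p^{O(1)}$
tuples and $p$ disjoint backdoors. This proves the first claim.

Suppose that no seed is both open and thin, and fix $c$. For each seed $(f,P)$,
compute $W_1(P),W_2(P),\ldots$ until one of them contains $[f]$ or a tuple with
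at least $c$ deviating petals. Every search terminates. Let $q\ge c$ be an
upper bound on the indices reached.

Let $R$ be a non-closed relation with at most $t$ tuples and $b$ disjoint
backdoors. Choose $f\in\Phi$ and $\bar s\in R^a$ with $f(\bar s)\notin R$. Some
$p\ge b/2^{|D|^a}$ of the backdoors have the same set $P$ of columns. Suppose
that $p\ge2q$. By Lemma~\ref{lem:embed}, $[f]\notin W_p(P)$. So
by~\eqref{eq:pad}, the search for $(f,P)$ ended in the second way, and $W_p(P)$
has a tuple with exactly $c'$ deviating petals, where $c\le c'\le q\le p/2$.
Permuting the petals and using Lemma~\ref{lem:embed} again, we get
\[
\kappa t\ \ge\ |W_p(P)|\ \ge\ \binom p{c'}\ \ge\ \binom pc\ \ge\ (p/c)^c.
\]
In all cases $b\le2^{|D|^a}\max\{2q,\,c(\kappa t)^{1/c}\}$, and $q$ is
computable from $c$.\qed
\end{proof}

The algorithm of~\cite{CCH} branches on the variables of a constraint, so its
branching factor depends on the arity. The next one branches on entries of the
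lists, and the spread takes the place of the arity.

\begin{lemma}\label{lem:algo}
If $\Phi$ is listable, then \bd\ can be solved in time
$2^k\,k!\,b^k\,|I|^{O(1)}$, where $b=\max\{1,\sigma(t)\}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:list}, which does not increase $t$. We explore a tree of
sets $B$ with root $\emptyset$, and accept if we meet a backdoor. If $B$ is not
a backdoor, choose a constraint $R$, with scope $N$, whose list does not
contain $B\cap N$. Let $\mathcal A$ be the family of inclusion-minimal sets
among the members of this list that contain $B\cap N$. The children of $B$ are
the sets $B\cup A$ of size at most $k$, for $A\in\mathcal A$. Each is strictly
larger than $B$. Any backdoor of size at most $k$ that contains $B$ also
contains a child of $B$, so the algorithm is correct.

We claim that at most $j!\,b^j$ members of $\mathcal A$ add exactly $j$
variables to $B$. Otherwise, (D) applied to the sets $A\setminus B$ gives
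$A_0,\ldots,A_b\in\mathcal A$ whose pairwise intersections all equal one set
$A^*$. This set contains $B\cap N$ and is strictly contained in $A_0$. By
minimality it is not a backdoor of $R$, so some fibre over $A^*$ is not closed.
That fibre has at most $t$ tuples and the $b+1$ disjoint backdoors
$A_i\setminus A^*$, contradicting $b\ge\sigma(t)$.

Label each node with the sequence $(j_1,j_2,\ldots)$ of the numbers of
variables added along its branch. There are $2^k$ sequences of positive
integers with sum at most $k$. By the claim, each labels at most
$\prod_i j_i!\,b^{j_i}\le k!\,b^k$ nodes.\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a finite set of operations on a finite domain. Then \bd\ is
\begin{enumerate}
\item in P if $\sigma(t)\le1$ for all $t$;
\item NP-complete and FPT if $\sigma(t)\ge2$ for some $t$ and
$\sigma(t)=t^{o(1)}$;
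\item W[1]-complete if $\sigma$ is finite everywhere and
$\sigma(t)\ne t^{o(1)}$;
\item W[2]-complete if $\sigma(t)=\infty$ for some $t$.
\end{enumerate}
Case 1 holds if and only if $\Phi$ is perfect. Case 4 holds if and only if
$\Phi$ is not unary and has two fixed values. In cases 2--4 the problem is
NP-complete on instances of bounded arity.
\end{theorem}

\begin{proof}
Case 1, its description and the claims of NP-completeness are
Theorem~\ref{thm:poly}. Case 4 and its description follow from
Theorem~\ref{thm:w2} and the bound on $\sigma$ in Lemma~\ref{lem:list}. In
cases 2 and 3, therefore, $\Phi$ is listable.

In case 2, Lemma~\ref{lem:gap} shows that no seed is open and thin, and hence
that $\sigma(t)^k\le\gamma(k)^k\,t$. The algorithm of Lemma~\ref{lem:algo} then
runs in FPT time.

In case 3, the problem is in W[1] by Theorem~\ref{thm:w1}, and
Lemma~\ref{lem:gap} provides an open and thin seed $(f,P)$. Some value is not
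fixed, because $\Phi$ is listable and not perfect. Take an instance of
\prob{Multicoloured Clique} with colour classes $V_1,\ldots,V_\ell$. Let
$E_{ij}=E_{ji}$ be the set of edges between $V_i$ and $V_j$, which we may
assume nonempty. We define a family $\mathcal S$ whose elements are the
vertices and the edges. It contains every $V_i$, every $E_{ij}$, and the sets
\[
S_{v,j}=(V_i\setminus\{v\})\cup\{e\in E_{ij}\mid v\in e\}
\qquad(i\ne j,\ v\in V_i).
\]
Put $k=\ell+\binom\ell2$. The vertices and edges of a multicoloured clique form
an exact hitting set of size $k$. Indeed, they meet $S_{v,j}$ only in the edge
from $E_{ij}$ if $v$ is in the clique, and only in the vertex from $V_i$
otherwise. Conversely, a hitting set of size at most $k$ has exactly one
element in each $V_i$ and each $E_{ij}$. If it contains $v\in V_i$, then
$S_{v,j}$ forces its edge in $E_{ij}$ to contain $v$. Its vertices thus form a
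clique. Since the seed is open, Lemma~\ref{lem:red} applies. Since it is thin,
the stars can be computed in polynomial time. This is an FPT-reduction.\qed
\end{proof}

\section{Explicit Cases: Permutations and Boolean Classes}
\label{sec:exp}

We now estimate the spread for two families, using the following observation.

\begin{lemma}\label{lem:move}
Let $\Phi$ be listable, $f\in\Phi$ and $\bar s\in R^a$ with
$f(\bar s)\notin R$. On every backdoor $B$ of $R$, some $s_j$ takes a non-fixed
value.
\end{lemma}

\begin{proof}
Otherwise the $s_j$ agree on $B$, and $f(\bar s)=f^B(\bar s)\in R$.\qed
\end{proof}

\begin{proposition}\label{prop:perm}
Let $D$ be finite and $\Phi$ listable. If every non-fixed value is moved by
some term operation that is a permutation, then $\sigma(t)=O(\log t)$, and \bd\
can be solved in time $2^{O(k\log k)}|I|^{O(1)}$.
\end{proposition}

\begin{proof}
Let $R$ be a non-closed relation with disjoint backdoors $B_1,\ldots,B_p$. By
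Lemma~\ref{lem:move} and the pigeonhole principle, there are $s\in R$ and a
permutation $\rho$ that is a term operation such that $\rho$ moves a value of
$s$ on $q\ge p/(a|D|!)$ of the $B_i$. Let $e\le|D|!$ be the order of $\rho$,
and form $\lfloor q/e\rfloor$ disjoint groups of $e$ such backdoors. Apply
$\rho^{B_i}$ once for each $B_i$ in a group. The effect is to apply $\rho^{-1}$
on the union of the group and to change nothing else. Starting from $s$, we can
do this for any set of groups, and we obtain distinct tuples of $R$. Hence
$|R|\ge2^{\lfloor q/e\rfloor}$, and $\sigma(t)=O(\log t)$. The running time
follows from Lemma~\ref{lem:algo} and the inequality $(\ln t)^k\le k!\,t$.\qed
\end{proof}

The unary polymorphisms of a core language are all permutations. For sets
$\Phi$ with the same property that are not unary, two fixed values give
W[2]-completeness. The next theorem settles the other case.

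\begin{theorem}\label{thm:eth}
Let $D$ be finite. Suppose that $\Phi$ is not unary, has at most one fixed
value, and that all its unary term operations are permutations. Then \bd\ can
be solved in time $2^{O(k\log k)}|I|^{O(1)}$. Under ETH it cannot be solved in
time $2^{o(k\log k)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:perm}. For the lower bound, start from
the problem in (C), with $k\ge2$. Form one set for each row. For each two
non-adjacent vertices in different rows, form the union of their rows with
these two vertices removed. The hitting sets of size at most $k$ are exactly
the required cliques, and every set has at most $2k$ elements.

Let $Q_p=K_1^p\cup\cdots\cup K_a^p$, a relation on $p$ copies of $D^a$ with
$2^{O(p)}$ tuples. It projects onto $K_1\cup\cdots\cup K_a$, so it is not
closed. No term operation is constant, so the $K_j$ are pairwise disjoint.
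Hence each fibre over a nonempty union of copies is empty or a power of one
$K_j$, and every such union is a backdoor.

As $|D|\ge2$, some value is not fixed. Create a block of $|D|^a$ variables per
vertex, and a constraint $Q_{|S|}$ on the blocks of each set $S$. This instance
has size $2^{O(k)}$, and it has a backdoor of size at most $k|D|^a$ if and only
if the clique exists. An algorithm with the excluded running time would
contradict (C).\qed
\end{proof}

This applies, for instance, to the tractable class of Example~\ref{ex:even},
which is induced by a single operation. We turn to the Boolean domain, and
write $\mathrm{NAND}=\{(0,0),(0,1),(1,0)\}$.

\begin{theorem}\label{thm:bool}
Let $D=\{0,1\}$. Then \bd\ is
\begin{enumerate}
\item in P if $\Phi$ is unary and negation is not a term operation;
\item W[2]-complete if $\Phi$ is idempotent and not unary;
\item W[1]-complete if $\Phi$ is not unary and, possibly after exchanging $0$
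and $1$, the constant $0$ is a term operation and $\mathrm{NAND}$ is closed;
\item NP-complete and solvable in time $2^{O(k\log k)}|I|^{O(1)}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two items follow from Example~\ref{ex:perfect} and
Theorem~\ref{thm:main}.

In the third, the only unary term operations are $\id$ and $0$. So $0$ is the
only fixed value and $\sigma$ is finite. For $p\ge2$, let $F_p\subseteq C^p$
consist of the tuples $(\pi_j,\ldots,\pi_j)$ and of those with at most one
component different from the constant $0$. It has $O(p)$ tuples. It is not
closed, since it omits $(f,\ldots,f)$ when $f\in\Phi$ depends on at least two
arguments. Assign $g\in C$ to one of the $p$ copies of $D^a$.
\begin{itemize}
\item If $g=0$, the fibre is $C^{p-1}$ restricted by NAND constraints between
all variables in different copies. It is therefore closed.
\item If $g=\pi_j$, the fibre is $\{(0,\ldots,0),(\pi_j,\ldots,\pi_j)\}$. This
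is the set of images of one tuple under the unary term operations, so it is
closed.
\item Otherwise the fibre is $\{(0,\ldots,0)\}$, which is closed.
\end{itemize}
All other fibres are empty, so each copy is a backdoor. Thus
$\sigma(t)=\Omega(t)$, and case 3 of Theorem~\ref{thm:main} applies.

For the last item, suppose first that negation is a term operation.
Proposition~\ref{prop:perm} gives the algorithm. If $\Phi$ were perfect, it
would contain $\neg$, and $(\neg,\neg,\neg)$ would be a product of the
invertible generators $(\id,\neg,\neg)$ and $(\neg,\id,\neg)$. Such a product
has an even number of negations. So $\Phi$ is not perfect, and the problem is
NP-complete.

If negation is not a term operation, then $\Phi$ is neither unary nor
idempotent. The problem is NP-complete, and some constant is a term operation,
so $\Phi$ is listable. We claim that, up to exchanging the values, $0$ is a
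term operation and some binary term operation $g$ satisfies $g(x,0)=g(0,x)=x$.

Suppose that both constants are term operations. Every $f\in\Phi$ is then
monotone, as otherwise substituting constants would give negation. Take $f$
depending on at least two arguments. If a minimal point of $f^{-1}(1)$ has at
least two ones, substituting constants gives $\wedge$. Otherwise $f$ is a
disjunction and gives $\vee$. Up to the exchange, we can take $g=\vee$.

Suppose instead that only one constant, say $0$, is a term operation. Then $0$
is fixed, and NAND is not closed because the third item does not apply. So
$f(\alpha)=f(\beta)=1$ for some $f\in\Phi$ and some $\alpha,\beta\in D^a$ with
disjoint supports. Substituting $x$ on the support of $\alpha$, $y$ on that of
$\beta$ and $0$ elsewhere gives $g(x,y)$. This proves the claim.

Now let $R$ be a non-closed relation with disjoint backdoors $B_1,\ldots,B_p$,
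where $p\ge2$. Some $s\in R$ takes the value $1$ on $q\ge p/a$ of them, say on
$B_1,\ldots,B_q$. If $0$ is fixed, this follows from Lemma~\ref{lem:move}.
Otherwise $1$ is a term operation, and applying $1^{B_1}$ and then $1^{B_2}$ to
any tuple gives the all-one tuple. For $i<q$, the tuple $0^{B_i}(s)\in R$
equals $s$ on $B_i$ and is zero elsewhere, in particular on $B_q$. Combining
these tuples with $g^{B_q}$ gives a different tuple of $R$ for each nonempty
subset of $\{1,\ldots,q-1\}$. Hence $\sigma(t)=O(\log t)$, and the running time
follows as in Proposition~\ref{prop:perm}.\qed
\end{proof}

\begin{example}
The following Boolean classes are tractable and realise all four cases. A
relation is $d$-valid if it is empty or contains $(d,\ldots,d)$.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Closed relations & $\Phi$ & Detection\\
\hline
$0$-valid & $\{0\}$ & in P\\
Horn and $1$-valid & $\{\wedge,1\}$ & NP-complete and FPT\\
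Horn and $0$-valid & $\{\wedge,0\}$ & W[1]-complete\\
Horn & $\{\wedge\}$ & W[2]-complete\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Related work}

The closest results are Theorems 1 and 2 and Proposition 2 of~\cite{CCH}, and
the independent W[2]-hardness result of Gaspers et al.\ for idempotent
polymorphisms on Boolean instances~\cite[Theorem~12]{GMOSZ}; see
also the survey~\cite{GOS}. The gadget of our Theorem~\ref{thm:w2} adapts the
column duplication of~\cite{CCH}. These earlier results cover unions of
classes, and those of~\cite{CCH} hold for binary instances or for a single
constraint, so ours do not subsume them.

The FPT algorithms for CSP in~\cite{CCH,GMOSZ} take the arity as a parameter.
That of Ganian, Ramanujan and Szeider~\cite{GRS} concerns finite target
languages, for which a small backdoor bounds the arity. For CNF formulas,
detection is known to be polynomial for the $0$-valid and $1$-valid classes
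(see~\cite{GMOSZ}). A commented-out passage in the arXiv source of~\cite{CCH}
announces, without proof, a polynomial algorithm for classes induced by
constant operations. This is a special case of Theorem~\ref{thm:poly}.

Several of our tools are borrowed. Stars are a variant, for partial operations,
of the free-algebra construction behind the indicator problem~\cite{JCG}.
Sunflowers were applied to weighted Boolean CSPs by Marx~\cite{Marx}. The case
analysis of Theorem~\ref{thm:poly} parallels the classification of
\prob{Min Ones}~\cite{KSTW}, and membership in W[1] rests on the theorem of
Majdoddin~\cite{Maj}.

\section{Conclusion}

For a tractable class preserved by finitely many polynomial-time operations,
W[2]-hardness of backdoor detection requires idempotency on two values and no
more, unless W[1] = W[2]. On a finite domain, exactly three other behaviours
occur, and the spread tells them apart. It measures how many alternative
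backdoors a short table can offer, so our upper bounds depend on relations
being given as lists of tuples.

Two questions remain open. First, we have not classified unions of the classes
$T_\Phi$. Second, cases 1 and 4 of Theorem~\ref{thm:main} can be recognised
from the operation tables, and Section~\ref{sec:exp} separates cases 2 and 3
for several families, but we do not know whether this last distinction is
decidable in general. By Lemma~\ref{lem:gap}, it amounts to deciding whether
one of finitely many seeds is both open and thin.

\end{document}
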